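# A SHORT PROOF OF THE STABILITY OF STATIONARY POINTS OF TWO-STAGE STOCHASTIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS UNDER NLP REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main stability theorem of Liu, Xu, and Lin [*SIAM J. Optim.*, 21 (2011), pp. 669–705, Theorem 4.6] on the Scholtes regularization of two-stage stochastic programs with complementarity constraints. The theorem assumes inf-compactness and makes three assertions of outer semicontinuity as the regularization parameter vanishes. The first concerns Lagrangian gradients and requires MPEC-MFCQ at the second stage solutions. The second concerns Clarke subdifferentials of the value function and requires MPEC-LICQ there. The third concerns weak stationary points of the first stage and requires, in addition, a compact first stage feasible set and an integrable bound on the subdifferentials. Our proof rests on an algebraic identity for the multipliers and on the implicit function theorem. It uses no sensitivity theorem from parametric programming, and it allows the probability measure to have atoms.

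**Key words.** complementarity constraints, two-stage stochastic programming, Scholtes regularization, value function, subdifferential consistency

**AMS subject classifications.** 90C15, 90C31, 90C33

## 1. Introduction

The subject of this paper is the two-stage stochastic program

$$
\min_{x\in X}\ \mathbb E[v_0(x,\xi(\omega))], \tag{1.1}
$$

in which $v_0(x,\xi)$ is the optimal value of a mathematical program with complementarity constraints (MPCC, or MPEC):

$$
\begin{aligned}
\min_{y\in\mathbb R^m}\ & f(x,y,\xi)\\
\text{s.t. }\ & g(x,y,\xi)\le0,\quad h(x,y,\xi)=0,\\
&0\le G(x,y,\xi)\perp H(x,y,\xi)\ge0 .
\end{aligned} \tag{1.2}
$$

The set $X\subset\mathbb R^n$ is nonempty, closed, and convex. The random vector $\xi$ lives on a probability space $(\Omega,\mathcal A,P)$ and has support $\Xi$. The maps $f,g,h,G,H$ are $C^1$, and $G,H$ take values in $\mathbb R^\ell$.

Scholtes [19] proposed replacing the complementarity constraint by $G\ge0$, $H\ge0$, $G_iH_i\le t$, which gives a nonlinear program (NLP) for each $t>0$. For a deterministic problem he showed that limits of KKT points as $t\downarrow0$ are C-stationary under the MPEC linear independence constraint qualification (MPEC-LICQ). Hoheisel, Kanzow, and Schwartz [9] obtained this under the weaker Mangasarian–Fromovitz condition (MPEC-MFCQ). Lämmel and Shikhman [13] studied how the topological type of a stationary point behaves in the limit.

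In a two-stage problem one must also control the subdifferentials of the regularized value functions $v_t$. Liu, Xu, and Lin [14, Theorem 4.6] did so under inf-compactness and MPEC-LICQ. Their argument first establishes a constraint qualification for the regularized problems. It then derives Lipschitz continuity from results of Klatte [12] and a decomposition into NLP branches. Next it computes $\partial v_t$ by the formula of Gauvin and Dubeau [7], and $\partial v_0$ through the work of Lucet and Ye [15] and Hu and Ralph [10]. Finally it compares the two formulas by following multipliers through changing active sets. Later work includes sensitivity results for the unregularized problem under weaker assumptions, by Guo, Lin, Ye, and Zhang [8], and subdifferential approximation for smoothed integrands, by Burke, Chen, and Sun [4]. We know of no other proof of the theorem in [14].

We show that neither subdifferential has to be computed. The proof has three parts.

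(a) After the usual aggregation, the multipliers $u,w$ of $G,H$ satisfy $u_iG_i=w_iH_i$ and $u_iw_i\ge0$. These conditions are closed and do not involve $t$. At a complementary point they are exactly the sign conditions of C-stationarity. Thus the limit can be taken without following active sets.

(b) Under MPEC-LICQ, one $C^1$ map carries feasible points at $x$ to feasible points at $x'$ for all $t\ge0$ at once. It gives a family of smooth functions, independent of $t$, that touch $v_t$ from above. With inf-compactness, both Lipschitz continuity and subdifferential consistency follow from this family, without multipliers.

(c) When $X$ is compact and the subdifferentials are integrably bounded, averaging the subgradient selections transfers the result to the first stage.

Several of the underlying ideas are classical. Aggregated multipliers appear in [19], [16], and the normalization that bounds them is the one used in [9]. Active constraints serve as local coordinates for MPCCs in [11], and for a smoothing method in [3]. Differentiating a value function through touching functions is the envelope argument of Danskin [6] and Clarke [5, section 2.8]. Step (c) is a standard proof of a convex-valued Fatou lemma; see [1], [2] for such lemmas. Our contribution is the use of the $t$-independent forms in (a) and (b), which makes the intermediate sensitivity theory unnecessary.

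Theorem 4.4 below contains every assertion of [14, Theorem 4.6]. We do not treat the separate results of [14, sections 5 and 6] on approximating the probability measure.

## 2. Preliminaries

We write $\circ$ for the componentwise product and $e$ for the vector of ones. The columns of $\nabla c$ are the gradients of the components of $c$. The normal cone to $X$ at $x$ is $\mathcal N_X(x)$. We put

$$
d(p,C)=\inf_{q\in C}\|p-q\|,\qquad \mathbb D(A,C)=\sup_{p\in A}d(p,C),
$$

with $\mathbb D(\emptyset,C)=0$. The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. When $\xi$ is fixed we suppress it and write $z=(x,y)$.

### 2.1. Constraint qualifications and implicit functions

Let $y^*$ be feasible for (1.2) at $x^*$. Denote by $\mathcal I_g,\mathcal I_G,\mathcal I_H$ the index sets of the components of $g,G,H$ that vanish at $z^*=(x^*,y^*)$.

**DEFINITION 2.1.** *MPEC-MFCQ holds at $y^*$ if the vectors*

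$$
\nabla_yh_i(z^*)\ \ (\text{all } i),\qquad \nabla_yG_i(z^*)\ \ (i\in\mathcal I_G),\qquad \nabla_yH_i(z^*)\ \ (i\in\mathcal I_H) \tag{2.1}
$$

*are linearly independent and some vector $\bar d$ orthogonal to them satisfies $\nabla_yg_i(z^*)^T\bar d<0$ for all $i\in\mathcal I_g$. MPEC-LICQ holds at $y^*$ if the vectors (2.1), together with $\nabla_yg_i(z^*)$ for $i\in\mathcal I_g$, are linearly independent.*

The second condition implies the first, since $\bar d$ can then be found by solving a linear system of full row rank. We use the implicit function theorem in the following form.

**LEMMA 2.2.** *Let $c(x,y)$ be a $C^1$ map such that $c(z^*)=0$ and $\nabla_yc(z^*)$ has independent columns. There is a $C^1$ map $T$, defined near $(x^*,y^*,0)$ and with values in $\mathbb R^m$, such that*

$$
c(x,T(x,y,b))=b,\qquad T(x,y,c(x,y))=y \tag{2.2}
$$

*for all $(x,y,b)$ near $(x^*,y^*,0)$.*

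*Proof.* Put $A=\nabla_yc(z^*)$ and consider the equation $c(x,y+A\sigma)=b$. Its derivative in $\sigma$ at the base point is the invertible matrix $A^TA$. Hence it has a unique small solution $\sigma(x,y,b)$, which is $C^1$. By uniqueness, $\sigma(x,y,c(x,y))=0$. Take $T=y+A\sigma$. ∎

### 2.2. Subdifferentials and convex hulls

Let $\psi$ be Lipschitz near $x$. Its Clarke subdifferential $\partial\psi(x)$ is the convex hull of all limits of gradients $\nabla\psi(x^k)$, taken at points of differentiability $x^k\to x$. This set is nonempty, compact, and convex, and it contains $0$ if $x$ is a local minimizer [5, Propositions 2.1.2 and 2.3.2, Theorem 2.5.1].

Suppose that a $C^1$ function $\varphi$ satisfies $\varphi\ge\psi$ near $x$, with equality at $x$. Then $\varphi-\psi$ has a local minimum at $x$, and $\partial(\varphi-\psi)(x)=\nabla\varphi(x)-\partial\psi(x)$ by the definition. Therefore

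$$
\nabla\varphi(x)\in\partial\psi(x),\qquad\text{and}\qquad \nabla\varphi(x)=\nabla\psi(x)\ \text{ if }\nabla\psi(x)\text{ exists}. \tag{2.3}
$$

The next observation takes care of convex hulls.

**LEMMA 2.3.** *Let $C\subset\mathbb R^n$ be convex and let $A(x,t)\subset\mathbb R^n$. Suppose that whenever $x^k\to x^*$, $t_k\downarrow0$, and $p^k\in A(x^k,t_k)$, a subsequence of $\{p^k\}$ converges to a point of $C$. Then for every $\varepsilon>0$ there is $\rho>0$ such that*

$$
\operatorname{cl}\operatorname{conv}\bigcup_{\|x-x^*\|<\rho,\ 0<t<\rho}A(x,t)\ \subset\ \{p:d(p,C)\le\varepsilon\}.
$$

*Proof.* The right-hand side is closed and convex, so it suffices that it contain the union. If this failed for every $\rho=1/k$, we would obtain a sequence as in the hypothesis with $d(p^k,C)>\varepsilon$ for all $k$, which is impossible. ∎

We also use the Banach–Saks theorem [17]: *every bounded sequence in a Hilbert space has a subsequence whose arithmetic means converge in norm.*

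## 3. NLP regularization and optimal solutions

### 3.1. The regularized problem

For $t\ge0$ the regularized second stage problem is

$$
\min_y\ f\quad\text{s.t.}\quad g\le0,\quad h=0,\quad G\ge0,\quad H\ge0,\quad G\circ H\le te, \tag{3.1}
$$

with all functions evaluated at $(x,y,\xi)$. Let $\mathcal F_t(x,\xi)$, $Y_t(x,\xi)$, and $v_t(x,\xi)$ be its feasible set, set of global solutions, and optimal value. For $t=0$ this is problem (1.2), and $\mathcal F_0\subset\mathcal F_t$ for all $t\ge0$.

*Assumption 3.1 (inf-compactness at $(x^*,\xi)$).* For some $\delta\in\mathbb R$, $t^*>0$, compact set $K$, and neighborhood $U$ of $x^*$,

$$
\emptyset\ne\{y\in\mathcal F_t(x,\xi):f(x,y,\xi)\le\delta\}\subset K\qquad\text{for all }x\in U,\ t\in[0,t^*].
$$

For these $x$ and $t$, the set $Y_t(x,\xi)$ is then a nonempty compact subset of $K$. In [14] the same $\delta,t^*,K,U$ must serve for all $\xi\in\Xi$. Here they may depend on $\xi$.

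### 3.2. Convergence of optimal solutions

Fix $\xi$.

**PROPOSITION 3.2.** *Let Assumption 3.1 hold at $(x^*,\xi)$, and let MPEC-MFCQ hold at some $y^*\in Y_0(x^*)$. If $x^k\to x^*$, $0\le t_k\to0$, and $y^k\in Y_{t_k}(x^k)$, then a subsequence of $\{y^k\}$ converges to a point of $Y_0(x^*)$.*

*Proof.* Eventually $y^k\in K$, so we may assume $y^k\to\bar y$. By continuity, $\bar y\in\mathcal F_0(x^*)$.

Apply Lemma 2.2 to the map $c$ formed by the functions appearing in (2.1), and let $\bar d$ be as in Definition 2.1. We have $c(x^*,y^*+\tau\bar d)=o(\tau)$, and $T$ is locally Lipschitz. The second identity in (2.2) therefore gives

$$
y_\tau:=T(x^*,y^*+\tau\bar d,0)=y^*+\tau\bar d+o(\tau).
$$

Fix a small $\tau>0$. At $(x^*,y_\tau)$ every $g_i$ is negative, $G_i>0$ for $i\notin\mathcal I_G$, and $H_i>0$ for $i\notin\mathcal I_H$.

Put $y^k_\tau:=T(x^k,y^*+\tau\bar d,0)$, so that $y^k_\tau\to y_\tau$. For large $k$ the same strict inequalities hold at $(x^k,y^k_\tau)$, and $c(x^k,y^k_\tau)=0$. Hence $y^k_\tau\in\mathcal F_0(x^k)\subset\mathcal F_{t_k}(x^k)$, and so $f(x^k,y^k)\le f(x^k,y^k_\tau)$. Letting $k\to\infty$ and then $\tau\downarrow0$ yields $f(x^*,\bar y)\le f(x^*,y^*)$. ∎

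## 4. Stability of subdifferentials and stationary points

### 4.1. The second stage

We keep $\xi$ fixed. Put $\Gamma=(g,h,-G,-H)$ and $\mu=(\alpha,\beta,u,w)$. The Lagrangian of (1.2) is

$$
\mathcal L(z;\mu)=f(z)+\Gamma(z)^T\mu .
$$

A pair $(y;\mu)$ is *C-stationary* at $x$ (see [18]) if $y\in\mathcal F_0(x)$, $\nabla_y\mathcal L=0$, $\alpha\ge0$, $\alpha\circ g=0$, and

$$
u_i=0\ \text{ if }G_i>0,\qquad w_i=0\ \text{ if }H_i>0,\qquad u_iw_i\ge0\ \text{ if }G_i=H_i=0. \tag{4.1}
$$

With $\nu=(\alpha,\beta,\gamma,\theta,\lambda)$, the Lagrangian of (3.1) is

$$
\hat{\mathcal L}(z,t;\nu)=f+g^T\alpha+h^T\beta-G^T\gamma-H^T\theta+(G\circ H-te)^T\lambda .
$$

We call $(y;\nu)$ a *KKT pair* at $(x,t)$ if $y\in\mathcal F_t(x)$, $\nabla_y\hat{\mathcal L}=0$, the vectors $\alpha,\gamma,\theta,\lambda$ are nonnegative, and

$$
\alpha\circ g=0,\qquad \gamma\circ G=\theta\circ H=\lambda\circ(G\circ H-te)=0. \tag{4.2}
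$$

The sets to be compared are

$$
\begin{aligned}
\Phi(x,\xi)&=\operatorname{conv}\{\nabla_x\mathcal L(x,y;\mu):\ y\in Y_0(x),\ (y;\mu)\text{ is C-stationary at }x\},\\
\hat\Phi(x,\xi,t)&=\operatorname{conv}\{\nabla_x\hat{\mathcal L}(x,y,t;\nu):\ y\in Y_t(x),\ (y;\nu)\text{ is a KKT pair at }(x,t)\}.
\end{aligned}
$$

The first proposition is a parametric form of the convergence theorem in [19], [9].

**PROPOSITION 4.1 (limits of multipliers).** *Let $(y^k;\nu^k)$ be a KKT pair at $(x^k,t_k)$, where $t_k\downarrow0$ and $z^k=(x^k,y^k)\to z^*=(x^*,y^*)$. If MPEC-MFCQ holds at $y^*$, then there is a C-stationary pair $(y^*;\mu^*)$ at $x^*$ such that, along a subsequence,*

$$
\nabla_x\hat{\mathcal L}(z^k,t_k;\nu^k)\to\nabla_x\mathcal L(z^*;\mu^*).
$$

*Proof.* For every $z$ define the cone

$$
M(z)=\{\mu:\ \alpha\ge0,\ \ \alpha\circ g(z)=0,\ \ u\circ G(z)=w\circ H(z),\ \ u\circ w\ge0\}.
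$$

The graph of $M$ is closed. Since $y^*\in\mathcal F_0(x^*)$, at least one of $G_i(z^*)$ and $H_i(z^*)$ vanishes for each $i$. Hence the last two conditions defining $M(z^*)$ are equivalent to (4.1).

Given a KKT pair, set $u=\gamma-\lambda\circ H$ and $w=\theta-\lambda\circ G$. By (4.2),

$$
u_iG_i=-\lambda_iG_iH_i=w_iH_i,\qquad u_iw_i=\gamma_i\theta_i+\lambda_i^2G_iH_i\ge0. \tag{4.3}
$$

Thus $\nu^k$ yields a vector $\mu^k\in M(z^k)$. By the product rule,

$$
\nabla_z\hat{\mathcal L}(z^k,t_k;\nu^k)=\nabla_zf(z^k)+\nabla_z\Gamma(z^k)\mu^k, \tag{4.4}
$$

and the $y$-part of this vector is zero.

Suppose that $\|\mu^k\|\to\infty$ along a subsequence. Dividing by $\|\mu^k\|$ and passing to a further subsequence, we obtain a unit vector $\mu$ with

$$
\mu\in M(z^*),\qquad \nabla_y\Gamma(z^*)\mu=0. \tag{4.5}
$$

Only constraints active at $z^*$ have nonzero coefficients in (4.5). Taking the inner product with $\bar d$ gives $\sum_{i\in\mathcal I_g}\alpha_i\nabla_yg_i(z^*)^T\bar d=0$, so $\alpha=0$. Independence of the vectors (2.1) then gives $\mu=0$, a contradiction.

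Hence a subsequence of $\{\mu^k\}$ converges to some $\mu^*\in M(z^*)$. Pass to the limit in (4.4). The $y$-part shows that $(y^*;\mu^*)$ is C-stationary, and the $x$-part is the asserted limit. ∎

The second proposition replaces the sensitivity theorems. Note that the function $\varphi$ in it does not depend on $t$.

**PROPOSITION 4.2 (touching functions).** *Let MPEC-LICQ hold at $y^*\in\mathcal F_0(x^*)$. There are open balls $V$ about $x^*$ and $W$ about $y^*$, and a $C^1$ function $\varphi(x';x,y)$ on $V\times V\times W$ with bounded gradient, such that*

$$
v_t(x')\le\varphi(x';x,y),\qquad v_t(x)=\varphi(x;x,y) \tag{4.6}
$$

*for all $t\ge0$, all $x,x'\in V$, and all $y\in Y_t(x)\cap W$.*

*Proof.* Let $\mathcal I_0=\mathcal I_G\cap\mathcal I_H$, and let $c$ have the components

$$
h_i\ \ (\text{all }i),\qquad g_i\ \ (i\in\mathcal I_g),\qquad G_i,\ H_i\ \ (i\in\mathcal I_0),\qquad G_iH_i\ \ (i\notin\mathcal I_0).
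$$

For $i\notin\mathcal I_0$, exactly one factor of $G_iH_i$ vanishes at $z^*$, and $\nabla_y(G_iH_i)(z^*)$ is a positive multiple of the gradient of that factor. By MPEC-LICQ, Lemma 2.2 applies to $c$. For $z=(x,y)$ define

$$
y'=T(x',y,c(z)),\qquad z'=(x',y'),\qquad \varphi(x';x,y)=f(z').
$$

By (2.2), $c(z')=c(z)$, and $y'=y$ when $x'=x$. Choose $V$ and $W$ so small that $\nabla\varphi$ is bounded and that each $g_i,G_i,H_i$ which is nonzero at $z^*$ keeps its sign at $z$ and at $z'$.

The equation $c(z')=c(z)$ shows that $h$ and $G\circ H$ take the same values at $z'$ as at $z$. Moreover, every $g_i,G_i,H_i$ has the same sign at $z'$ as at $z$. Indeed, each of these functions is nonzero at $z^*$, or is a component of $c$, or is a factor of a component of $c$ whose other factor is positive at both points. Consequently,

$$
y\in\mathcal F_t(x)\ \Longrightarrow\ y'\in\mathcal F_t(x')\qquad\text{for every }t\ge0 .
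$$

This gives the inequality in (4.6). The equality holds because $\varphi(x;x,y)=f(x,y)$ and $y$ is optimal. ∎

**COROLLARY 4.3.** *Let Assumption 3.1 hold at $(x^*,\xi)$, and let MPEC-LICQ hold at every point of $Y_0(x^*)$. Then for some $t_0>0$ the functions $v_t$, $0\le t\le t_0$, are Lipschitz on a common ball about $x^*$, with a common constant.*

*Proof.* Cover the compact set $Y_0(x^*)$ by finitely many balls $W_j$ from Proposition 4.2, with associated $V_j$ and $\varphi_j$. Let $L$ bound all the gradients $\nabla\varphi_j$. By Proposition 3.2, there are a ball $V\subset U\cap\bigcap_jV_j$ about $x^*$ and a number $t_0\in(0,t^*]$ such that $Y_t(x)\subset\bigcup_jW_j$ for $x\in V$ and $0\le t\le t_0$.

For such $t$ and for $x,x'\in V$, choose $y\in Y_t(x)$ and $j$ with $y\in W_j$. Then

$$
v_t(x')-v_t(x)\le\varphi_j(x';x,y)-\varphi_j(x;x,y)\le L\|x'-x\|.
$$

Interchanging $x$ and $x'$ finishes the proof. ∎

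### 4.2. The first stage and the main theorem

For $t\ge0$ the set of *weak stationary points* of the first stage problem is

$$
X_{\rm sta}(t)=\{x\in X:\ 0\in\mathbb E[\partial_xv_t(x,\xi)]+\mathcal N_X(x)\}.
$$

The expectation is Aumann's integral [1], that is, the set of expectations of integrable selections. The convention adopted for $\partial_xv_t$ at points where $v_t(\cdot,\xi)$ is not locally Lipschitz plays no role below. By Corollary 4.3, for each $\xi$ such points occur only finitely often along the sequences we consider.

**THEOREM 4.4 (Liu, Xu, and Lin [14, Theorem 4.6]).**

(i) *If Assumption 3.1 holds at $(x^*,\xi)$ and MPEC-MFCQ holds at every point of $Y_0(x^*,\xi)$, then*

$$
\lim_{x\to x^*,\ t\downarrow0}\mathbb D\big(\hat\Phi(x,\xi,t),\Phi(x^*,\xi)\big)=0. \tag{4.7}
$$

(ii) *If Assumption 3.1 holds at $(x^*,\xi)$ and MPEC-LICQ holds at every point of $Y_0(x^*,\xi)$, then*

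$$
\lim_{x\to x^*,\ t\downarrow0}\mathbb D\big(\partial_xv_t(x,\xi),\partial_xv_0(x^*,\xi)\big)=0. \tag{4.8}
$$

(iii) *Suppose that $X$ is compact and that the hypotheses of (ii) hold at every $(x^*,\xi)\in X\times\Xi$. Suppose also that there is an integrable $\kappa(\xi)$ with $\|p\|\le\kappa(\xi)$ for all $p\in\partial_xv_t(x,\xi)$, all $x\in X$, and all small $t>0$. Then*

$$
\lim_{t\downarrow0}\mathbb D\big(X_{\rm sta}(t),X_{\rm sta}(0)\big)=0. \tag{4.9}
$$

*Proof.* Part (i). Let $x^k\to x^*$ and $t_k\downarrow0$, and let $(y^k;\nu^k)$ be a KKT pair at $(x^k,t_k)$ with $y^k\in Y_{t_k}(x^k)$. By Proposition 3.2 we may assume $y^k\to y^*\in Y_0(x^*)$. By Proposition 4.1, a subsequence of $\nabla_x\hat{\mathcal L}(x^k,y^k,t_k;\nu^k)$ converges to a point of $\Phi(x^*,\xi)$. Lemma 2.3 now gives (4.7).

Part (ii). Let $x^k\to x^*$ and $t_k\downarrow0$, with $v_{t_k}$ differentiable at $x^k$. For large $k$ choose $y^k\in Y_{t_k}(x^k)$. Again we may assume $y^k\to y^*\in Y_0(x^*)$.

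Let $\varphi$ be given by Proposition 4.2 at $y^*$. For large $k$, the function $\varphi(\cdot\,;x^k,y^k)$ touches $v_{t_k}$ from above at $x^k$. Likewise, $\varphi(\cdot\,;x^*,y^*)$ touches $v_0$ from above at $x^*$. The value functions are Lipschitz near $x^*$ by Corollary 4.3, so (2.3) gives

$$
\nabla v_{t_k}(x^k)=\nabla_{x'}\varphi(x^k;x^k,y^k)\ \longrightarrow\ \nabla_{x'}\varphi(x^*;x^*,y^*)\in\partial v_0(x^*).
$$

Apply Lemma 2.3 with $C=\partial v_0(x^*)$, taking $A(x,t)=\{\nabla v_t(x)\}$ where this gradient exists and $A(x,t)=\emptyset$ elsewhere. For small $\rho$, the closed convex hull in that lemma contains $\partial v_t(x)$ whenever $\|x-x^*\|<\rho$ and $0<t<\rho$, by the definition of the Clarke subdifferential. This proves (4.8).

Part (iii). Let $t_k\downarrow0$ and $x^k\in X_{\rm sta}(t_k)$. It suffices to find a subsequence of $\{x^k\}$ converging to a point of $X_{\rm sta}(0)$. Choose integrable selections $\eta^k$ with

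$$
\eta^k\in\partial_xv_{t_k}(x^k,\xi)\ \text{ almost surely},\qquad -\mathbb E[\eta^k]\in\mathcal N_X(x^k).
$$

We may assume that $\kappa\ge1$ and that $\|\eta^k\|\le\kappa$ almost surely for all $k$. Passing to a subsequence, we have $x^k\to\bar x\in X$ and $\mathbb E[\eta^k]\to p$. The graph of $\mathcal N_X$ is closed, so $-p\in\mathcal N_X(\bar x)$.

The sequence $\eta^k/\kappa$ is bounded in $L^2$. By the Banach–Saks theorem, we may pass to another subsequence so that $\bar\eta^N/\kappa$ converges in $L^2$, where $\bar\eta^N=\frac1N\sum_{k=1}^N\eta^k$. Along a subsequence of the indices $N$, the means $\bar\eta^N$ then converge almost surely to some $\eta$. By dominated convergence, $\eta$ is integrable and $\mathbb E[\eta]=p$.

The set $C(\xi)=\partial_xv_0(\bar x,\xi)$ is nonempty, closed, and convex. By convexity of the distance to it and by (4.8), almost surely

$$
d(\bar\eta^N,C(\xi))\le\frac1N\sum_{k=1}^Nd(\eta^k,C(\xi))\to0 .
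$$

Hence $\eta\in C(\xi)$ almost surely. Thus $p\in\mathbb E[\partial_xv_0(\bar x,\xi)]$, and $\bar x\in X_{\rm sta}(0)$. ∎

### 4.3. Comments on the hypotheses

The proof is now complete, and the following comments are not used in it.

*Remark 4.5.* The statement in [14] also assumes that $P$ is nonatomic, that inf-compactness is uniform in $\xi$, and that $\ell=m$. The last assumption is restrictive. Since $|\mathcal I_G|+|\mathcal I_H|\ge\ell$, MPEC-MFCQ with $\ell=m$ excludes equality constraints, active components of $g$, and indices with $G_i=H_i=0$. The two constraint qualifications then coincide. Our proof makes no use of this and holds for every $\ell$.

*Remark 4.6.* The sets in (4.7) are nonempty for $(x,t)$ near $(x^*,0)$ with $t>0$. To see this, suppose that $x^k\to x^*$, $t_k\downarrow0$, and $y^k\in Y_{t_k}(x^k)$ has no KKT multipliers. We may assume $y^k\to y^*\in Y_0(x^*)$. The Fritz John theorem gives a nonzero $\nu^k$ satisfying the KKT conditions with $f$ deleted.

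The associated $\mu^k$ is also nonzero. Indeed, $u_iG_i=-\lambda_it_k$ by (4.2) and (4.3), so $u=w=0$ would force $\lambda=\gamma=\theta=0$. An accumulation point of $\mu^k/\|\mu^k\|$ is then a unit vector satisfying (4.5), which is impossible. Thus $\hat\Phi$ is nonempty, and so is $\Phi$ by the proof of part (i).

*Example 4.7.* For general $\ell$, MPEC-LICQ cannot be weakened to MPEC-MFCQ in part (ii). With $x\in\mathbb R$ and $y\in\mathbb R^4$, consider

$$
\min_y\ y_3+y_4\quad\text{s.t.}\quad y_3\ge\pm(y_1-y_2-x),\quad y_4\ge-y_1,\quad y_4\ge-y_2,\quad 0\le y_1\perp y_2\ge0 .
$$

MPEC-MFCQ holds at every feasible point, with $\bar d=(0,0,1,1)$. In the regularized problem, the largest value of $\min(y_1,y_2)$ for a given difference $\sigma=y_1-y_2$ is

$$
\psi_t(\sigma)=\tfrac12\big(\sqrt{\sigma^2+4t}-|\sigma|\big).
$$

This function has Lipschitz constant at most $\frac12$. Therefore

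$$
v_t(x)=\min_\sigma\big(|\sigma-x|-\psi_t(\sigma)\big)=-\psi_t(x).
$$

Assumption 3.1 holds with $\delta=0$. Indeed, the minimum is attained and nonpositive, and every feasible point with $y_3+y_4\le0$ satisfies

$$
|y_1-y_2-x|\le y_3\le-y_4\le\min(y_1,y_2)\le\sqrt t .
$$

However, $v_0\equiv0$, while $\partial v_t(0)=[-\frac12,\frac12]$ for every $t>0$. Hence (4.8) fails.
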